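# Sharp lower bounds for nonmonotone globalized Anderson acceleration with memory at least two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bian and Li globalize Anderson acceleration (AA) by accepting a trial point when its residual is at most $\gamma_k$ times the largest residual in memory. Their linear convergence theorem assumes bounded Anderson coefficients. We show that without this assumption, for every memory size $m\ge2$, the method can be as slow as its acceptance test permits. This holds for a monotone class of threshold rules containing all those in their experiments, and on $C^\infty$ contractions with arbitrarily small contraction factor. In our examples every step is accepted and every least-squares problem has a unique solution. The worst-case residual has order $k^{-1/(m+1)}$ for $\gamma_k=(k+1)/(k+2)$, and at least order $1/k$ for their class-agnostic rule. For the same rules and $m\ge2$, the iterates can fail to converge on a $C^\infty$ firmly nonexpansive mapping with fixed points. Both results follow from a realization theorem. For $m\ge3$, every positive sequence tending to zero is, from the third iterate on and within arbitrary positive tolerances, the residual curve of AA on some smooth contraction. For $m=2$ this holds outside an arbitrarily sparse infinite set of indices, and finitely many exceptions do not suffice.

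**Keywords:** Anderson acceleration, nonmonotone globalization, worst-case convergence, prescribed residual curve, nonexpansive mapping.

**Mathematics Subject Classification (2020):** 65H10, 65B05, 47H09

## 1 Introduction

We study iterative methods for the equation
$$u=G(u),\qquad u\in\mathbb R^n,$$
where $G$ is either a $c$-contraction with $c\in(0,1)$ or a nonexpansive mapping, in the Euclidean norm. Write $F(u)=G(u)-u$, $G_k=G(u_k)$ and $F_k=F(u_k)$. For a contraction, the Picard step $u_{k+1}=G_k$ multiplies the residual norm by at most $c$. For a nonexpansive mapping with a fixed point, the Krasnosel'skiĭ–Mann (KM) iterates $u_{k+1}=u_k+\lambda F_k$, $\lambda\in(0,1)$, converge to a fixed point.

Anderson acceleration [1] combines the iterates with indices in $I_k=\{\max(0,k-m),\dots,k\}$. For finitely supported weights $\alpha$ and a sequence $z$, put $\alpha[z]=\sum_j\alpha_jz_j$. Pure AA($m$) sets $u_{k+1}=\hat u_{k+1}$, where
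$$\alpha^k\in\operatorname{argmin}\big\{\|\alpha[F]\|:\ \operatorname{supp}\alpha\subset I_k,\ \alpha[1]=1\big\},\qquad \hat u_{k+1}=\alpha^k[G].\tag{1.1}$$
The local theory of Toth and Kelley [10] and of Chen and Kelley [4] gives $r$-linear convergence on smooth contractions under the hypothesis
$$\sup_k\|\alpha^k\|_1<\infty.\tag{B}$$

Global convergence requires a safeguard. Zhang, O'Donoghue and Boyd [11] obtain convergence of the iterates of a safeguarded type-I method for nonexpansive mappings. Ouyang et al. [8] combine regularization with a nonmonotone test, and their local analysis needs a known bound on $c$. Bian and Li [2] dispense with both the regularization and this bound. Their method, GlobAA($m$), accepts a trial point whose residual is at most $\gamma_k$ times the largest stored residual.

Their main result is the following [2, Theorems 2.7, 2.10 and 2.11]. Suppose that $G$ is a $c$-contraction, differentiable at its fixed point, that $\gamma_k\uparrow1$ with $\sum_k(1-\gamma_k)=\infty$, and that (B) holds. Then only finitely many steps are rejected, and $\limsup\|F_k\|^{1/k}\le c$. If $m=1$, then also $\limsup\|F_{k+1}\|/\|F_k\|\le c$. For nonexpansive mappings and suitable thresholds they prove $F_k\to0$ [2, Theorem 2.15]. This leaves two questions. What rate does the safeguard guarantee without (B)? Do the iterates converge in the nonexpansive case?

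The closest earlier examples concern pure AA. Mai and Johansson [7] found an attracting four-cycle for AA(1). Lerman and Zhang [6, Proposition S7.2] observed that in one dimension with $m\ge2$ the minimizer in (1.1) is not unique, and that a bad selection supported on three points causes divergence. Quartz, Liu and De Sterck [9, Theorem 2] start from a scalar orbit and construct, for all $m\ge2$ and $c\in(0,1)$, a smooth $c$-contraction on $\mathbb R^m$ on which AA($m$) escapes to infinity with unique minimizers. Cycling and escape are exactly what the safeguard of [2] excludes on contractions. A lower bound for GlobAA($m$) must instead control an entire orbit that converges to the fixed point, near which a smooth mapping becomes increasingly linear.

Our main contribution is a construction of such orbits with a prescribed residual curve (Theorem 2.5). It is a nonlinear counterpart of the theorem of Greenbaum, Pták and Strakoš [5] for GMRES, although here the curve is infinite, need not be monotone, and is realized in the fixed dimension $m$. For $m\ge2$ and monotone threshold rules, it has two consequences.

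- The bound enforced by the acceptance test is approached on smooth $c$-contractions, however small $c$ is. If the KM factor $1-\lambda+\lambda c$ does not exceed the thresholds, this bound is the exact worst case at every iteration $k\ge3$ (Theorem 2.8).
- Residual convergence for nonexpansive mappings cannot be upgraded to convergence of the iterates (Theorem 2.10).

Steering a scalar orbit by three-point weights, and passing to $\mathbb R^m$ for uniqueness, are ideas present in [6, 9]. Building slow examples by interpolation along a prescribed orbit is familiar from Cartis, Gould and Toint [3]. The new ingredient is a choice of weights that absorbs every perturbation after finitely many steps (Lemma 2.2). This is what makes the mapping $C^\infty$ at the limit points of the orbit.

Subsections 2.1 and 2.2 contain the construction, and subsection 2.3 applies it to GlobAA($m$). Subsection 2.4 shows that the restrictions on $m$ are necessary for contractions. Subsection 2.5 gives a threshold rule that avoids sublinear convergence. Section 3 evaluates the bounds for rules used in [2].

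## 2 Worst-case behavior of the global Anderson algorithm

We first recall the method. All statements concern exact arithmetic and the unregularized problem (1.1).

> **Algorithm 1: GlobAA($m$)** [2]. Given $u_0$ and $\lambda\in(0,1]$, set $\kappa=0$. For $k=0,1,\dots$, while $F_k\ne0$:
>
> 1. Set $I_k=\{\max(\kappa,k-m),\dots,k\}$ and $W_k=\max_{j\in I_k}\|F_j\|$. Choose $\gamma_k\in(0,1)$.
> 2. Compute $\hat u_{k+1}$ by (1.1).
> 3. If $\|F(\hat u_{k+1})\|\le\gamma_kW_k$, accept the step and set $u_{k+1}=\hat u_{k+1}$. Otherwise set $u_{k+1}=u_k+\lambda F_k$ and $\kappa=k+1$.

Until its first rejection, GlobAA($m$) coincides with pure AA($m$). In subsections 2.1 and 2.2 we work with pure AA($m$), $m\ge2$.

### 2.1 From scalar sequences to Anderson iterates

Let $\{x_k\}$ and $\{f_k\}$ be real sequences, to be thought of as scalar iterates and residuals. Put $P_k=(x_k,f_k)$, and let $s_k$ be the abscissa at which the line through $P_{k-1}$ and $P_k$ meets the horizontal axis.

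**Assumption 2.1.** The sequences have the following properties.

- (i) The $x_k$ are pairwise distinct, $f_k\ne0$, and $f_{k+1}\ne f_k$. Hence $s_k$ exists and differs from $x_{k-1}$ and $x_k$.
- (ii) $x_1=x_0+f_0$ and $x_2=s_1$.
- (iii) For $k\ge2$, the points $P_{k-2},P_{k-1},P_k$ are not collinear, and $x_{k+1}\ne s_{k-1}$.
- (iv) If $m=2$, then $x_{k+1}=s_k$ for infinitely many $k$.

**Lemma 2.2.** *Under Assumption 2.1 there are weights $\beta^k$, $k\ge0$, supported on $I_k$, such that $\beta^k[1]=1$, $\beta^k_k\neq0$, and*
$$\beta^k[f]=0,\qquad \beta^k[x]=x_{k+1}\qquad(k\ge1).\tag{2.1}$$
*They can be chosen so that the following hold for every real sequence $z$.*

- *(a) If $\beta^k[z]=0$ for all large $k$, then there is a constant $A$ with $z_k=Af_k$ for all large $k$.*
- *(b) If $z_{k+1}=\beta^k[z]$ for all large $k$, then there are constants $B,C$ with $z_k=B+Cx_k$ for all large $k$.*

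*Proof.* Let $S^k$ be the secant weights on $\{k-1,k\}$, determined by $S^k[1]=1$ and $S^k[f]=0$. Both weights are nonzero, and $S^k[x]=s_k$. For $k\ge2$, noncollinearity gives unique weights $T^k$ on $\{k-2,k-1,k\}$ with
$$T^k[1]=1,\qquad T^k[f]=0,\qquad T^k[x]=x_{k+1}.$$
We have $T^k_k\ne0$, since otherwise $T^k=S^{k-1}$ and $x_{k+1}=s_{k-1}$.

Set $\beta^0_0=1$ and $\beta^1=S^1$. If $m\ge3$, set $\beta^k=T^k$ for even $k\ge2$, and for odd $k\ge3$ set
$$\beta^k=\sigma_k\beta^{k-1}+(1-\sigma_k)S^k,\qquad \sigma_k=\frac{x_{k+1}-s_k}{x_k-s_k}\ne1.\tag{2.2}$$
These weights are supported on $\{k-3,\dots,k\}$, sum to one, satisfy (2.1), and have $\beta_k^k=(1-\sigma_k)S^k_k\ne0$.

If $m=2$, set $\beta^k=T^k$ for all $k\ge2$. Whenever $x_{k+1}=s_k$ we have $T^k=S^k$, so (2.2) holds with $\sigma_k=0$. Thus, for every $m\ge2$, relation (2.2) holds for infinitely many $k$, and $\beta^k=T^k$ for all other $k\ge2$.

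(a) Suppose $\beta^k[z]=0$ for $k\ge K\ge1$. At each $k>K$ satisfying (2.2) we obtain $S^k[z]=0$. Fix one such index $p$. Then $(z_{p-1},z_p)=A(f_{p-1},f_p)$ for some $A$. After subtracting $Af$ from $z$, we have $z_{p-1}=z_p=0$. For each $k>p$, either $S^k[z]=0$ or $T^k[z]=0$. Since $S^k_k$ and $T^k_k$ are nonzero, $z_k=0$ by induction.

(b) Suppose $z_{k+1}=\beta^k[z]$ for $k\ge K\ge1$. At each $k>K$ satisfying (2.2),
$$z_{k+1}=\sigma_kz_k+(1-\sigma_k)S^k[z],$$
and the right-hand side involves only $z_{k-1}$ and $z_k$. Fix one such index $p$. The sequences $1$ and $x$ solve the recurrence, so after subtracting a suitable $B+Cx$ we have $z_{p-1}=z_p=0$. Then $z_{p+1}=0$. Every later term is a combination of its three predecessors, and so vanishes. ∎

The next result makes small perturbations of these weights the unique least-squares solutions in $\mathbb R^m$. Let $e_1,\dots,e_m$ be the standard basis.

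**Proposition 2.3.** *Suppose that Assumption 2.1 holds, and let $\eta>0$ and $\eta_k>0$, $k\ge0$, be arbitrary. There are vectors $v,u_k,F_k\in\mathbb R^m$, with $F_k\neq0$, such that*
$$\|v-e_1\|\le\eta,\qquad\|u_k-x_ke_1\|\le\eta_k,\qquad\|F_k-f_kv\|\le\eta_k\quad(k\ge0),\tag{2.3}$$
*and the following holds. For every mapping $G$ with $G(u_k)=u_k+F_k$ for all $k$, pure AA($m$) started at $u_0$ generates $\{u_k\}$, and each problem (1.1) has a unique solution.*

*Proof.* We may assume $\eta\le1$. The proof has four steps.

**Step 1: Construction.** For $\tau>0$ put
$$Y_0=f_0e_1+\tau\sum_{i=2}^me_i,\qquad Y_k=\tau\sum_{i=k+1}^me_i\quad(k\ge1),$$
so that $Y_k=0$ for $k\ge m$. Let $\alpha^k=\beta^k$ for $k<m$. For $k\ge m$ define $\alpha^k$ by
$$\alpha^k[z]=\beta^k[z]+\tau_k(z_{k-m}-z_k),$$
where $\tau_k$ is such that $\alpha^k_{k-m}$ and $\alpha^k_k$ are both nonzero. Every sufficiently small $\tau_k>0$ has this property. Starting from $u_0=x_0e_1$, define $F_k$ and $u_{k+1}$ recursively by
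$$\alpha^k[F]=Y_k,\qquad u_{k+1}=\alpha^k[u]+Y_k=\alpha^k[u+F].\tag{2.4}$$

**Step 2: Optimality and uniqueness.** Let $k<m$. By (2.4), the vectors $Y_0,\dots,Y_k$ arise from $F_0,\dots,F_k$ through an invertible triangular matrix with row sums one. The two families therefore have the same affine hull. Since $\langle Y_k,Y_j-Y_k\rangle=0$ for $j\le k$, the point of least norm in this hull is $Y_k$. Moreover, $Y_0,\dots,Y_{m-1}$ form a basis of $\mathbb R^m$, and hence so do $F_0,\dots,F_{m-1}$. Thus $\alpha^k$ is the unique minimizer.

Let $k\ge m$, and suppose that $F_{k-m},\dots,F_{k-1}$ form a basis. Then $\alpha^k[F]=0$ is, up to a scalar, the only linear relation among $F_{k-m},\dots,F_k$. Hence $\alpha^k$ is again the unique minimizer. As $\alpha^k_{k-m}\ne0$, the vectors $F_{k-m+1},\dots,F_k$ also form a basis, which continues the induction. In particular, no $F_k$ vanishes.

**Step 3: The defects can be made arbitrarily small.** Put $\tilde F_k=F_k-f_ke_1$ and $\tilde u_k=u_k-x_ke_1$, and define
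$$d_k=\beta^k[\tilde F],\qquad d_k'=\tilde u_{k+1}-\beta^k[\tilde u].$$
By (2.1), (2.4) and $x_1=x_0+f_0$, we have $d_k=d_k'$ and $\|d_k\|\le\tau\sqrt m$ for $k<m$. For $k\ge m$,
$$d_k=\tau_k(F_k-F_{k-m}),\qquad d'_k=\tau_k(u_{k-m}-u_k).$$
Once the earlier parameters are fixed, the vectors $F_{k-m}$, $u_{k-m}$ and $u_k$ are fixed, and $F_k$ stays bounded as $\tau_k\to0$. Therefore, given any positive sequence $\{\delta_k\}$, we can choose $\tau,\tau_m,\tau_{m+1},\dots$ in turn so that $\|d_k\|,\|d'_k\|\le\delta_k$ for all $k$.

**Step 4: Propagation of the defects.** For $j\ge0$ define real sequences $p^j$ and $q^j$ by
$$\beta^k[p^j]=\mathbf 1_{k=j},\qquad q^j_0=0,\qquad q^j_{k+1}-\beta^k[q^j]=\mathbf 1_{k=j}\qquad(k\ge0).$$
They do not depend on $\tau$ or the $\tau_k$, and they vanish at indices below $j$. By linearity,
$$\tilde F_k=\sum_jp^j_kd_j,\qquad \tilde u_k=\sum_jq^j_kd'_j.$$
Lemma 2.2 gives
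$$p^j=A_jf+\bar p^{\,j},\qquad q^j=B_j+C_jx+\bar q^{\,j},$$
where $\bar p^{\,j}$ and $\bar q^{\,j}$ have *finite support*. Hence we can choose $\delta_j>0$ with
$$\delta_j(|A_j|+|B_j|+|C_j|)\le2^{-j-3}\eta,\qquad \delta_j(|\bar p^{\,j}_k|+|\bar q^{\,j}_k|)\le2^{-j-2}\eta_k\quad\text{for all }k.$$
Apply Step 3 with these numbers, and set
$$\bar v=e_1+\sum_jA_jd_j,\qquad a=\sum_jB_jd'_j,\qquad w=e_1+\sum_jC_jd'_j.$$
Then $\|\bar v-e_1\|\le\eta/4$, $\|w-e_1\|\le\eta/4$, and
$$\|F_k-f_k\bar v\|\le\eta_k/2,\qquad\|u_k-a-x_kw\|\le\eta_k/2.$$

Finally, let $Q$ be a scalar multiple of an orthogonal matrix with $Qw=e_1$, so that $\|Q\|\le2$. Replacing $u_k$ by $Q(u_k-a)$ and $F_k$ by $QF_k$ preserves the minimizers and the relation $u_{k+1}=\alpha^k[u+F]$. With $v=Q\bar v$ we have $v-e_1=Q(\bar v-w)$, and (2.3) follows. ∎

### 2.2 Prescribed residual curves for $m\ge2$

Fix a set $J$ of exceptional indices as follows. If $m\ge3$, then $J=\emptyset$. If $m=2$, then $J$ is any infinite subset of $\{5,8,11,\dots\}$, however sparse.

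**Definition 2.4.** Let $\{r_k\}$ and $\{\varepsilon_k\}$ be positive sequences. A run of pure AA($m$) *follows $\{r_k\}$ within $\{\varepsilon_k\}$* if all its minimizers are unique, no residual vanishes, and
$$\big|\|F_k\|-r_k\big|\le\varepsilon_k\quad(k\notin J\cup\{1,2\}),$$
$$\|F_1\|<r_1,\qquad\|F_k\|<\|F_{k-1}\|\quad(k\in J\cup\{2\}).$$

Recall that $G$ is firmly nonexpansive if and only if $2G-I$ is nonexpansive.

**Theorem 2.5.** *Let $m\ge2$, and let $\{r_k\}$ and $\{\varepsilon_k\}$ be positive sequences with $r_k\to0$. There are a $C^\infty$ mapping $G:\mathbb R^m\to\mathbb R^m$ and a point $u_0$ from which pure AA($m$) follows $\{r_k\}$ within $\{\varepsilon_k\}$. Either one of the following can be required in addition.*

- *(i) For a given $c\in(0,1)$, $G=I-\nabla\varphi$ with $(1-c)I\preceq\nabla^2\varphi\preceq(1+c)I$ everywhere. In particular, $G$ is a $c$-contraction.*
- *(ii) $G$ is firmly nonexpansive, its fixed point set is a nondegenerate compact segment, and both endpoints are cluster points of $\{u_k\}$.*

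*Proof.* We may assume $\varepsilon_k\le r_k$. We treat the two cases together, in four steps.

**Step 1: A scalar residual function.** We construct $f\in C^\infty(\mathbb R)$ and $x_0>h\ge0$ with three properties.

- (P1) $f$ is nonincreasing and onto, and its zero set is $[-h,h]$. On each of the half-lines $(-\infty,-h)$ and $(h,\infty)$ it is strictly convex or strictly concave.
- (P2) If $a\ne b$ lie on the same half-line and $s$ is the zero of the secant of $f$ through $a$ and $b$, then $0<|f(s)|<|f(b)|$.
- (P3) $|f(x_0)|=r_0$, and $x_1:=x_0+f(x_0)$ satisfies $x_1>h$ and $|f(x_1)|<r_1$.

*Case (i).* Take $h=0$, $0<\mu<\min\{c/2,\,1/3,\,r_1/r_0\}$, and
$$g(x)=\mu\big(\sqrt{1+x^2}-1\big),\qquad f(x)=g(x)-x.$$
Then $f$ is strictly convex on $\mathbb R$ and $|f'+1|\le\mu$, which gives (P1). In terms of divided differences,
$$f(s)=f(b)\big(1-f[s,b]/f[a,b]\big).$$
Hence $|f(s)|\le\frac{2\mu}{1-\mu}|f(b)|<|f(b)|$. Also $s\ne0$, because a strictly convex graph has no three collinear points. This proves (P2). Choose $x_0>0$ with $f(x_0)=-r_0$. Then $x_1=g(x_0)>0$ and $|f(x_1)|=|g(x_1)-g(x_0)|\le\mu r_0<r_1$.

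*Case (ii).* Fix $\mu\in(0,1)$ with $(1-\mu)r_0<r_1$. For $h>0$, let $f$ vanish on $[-h,h]$ and satisfy
$$f'(x)=-\mu\exp\big(-h/(|x|-h)\big)\qquad(|x|>h).$$
This function is smooth, odd, and strictly concave on $(h,\infty)$, and (P1) holds. For $a,b>h$, the secant is negative at $a$ and $b$ and, by strict concavity, positive at $h$. So $h<s<\min\{a,b\}$, and (P2) follows, by symmetry on both half-lines.

Let $f(x_0)=-r_0$. As $h\to0$, $f(x)\to-\mu x$ locally uniformly. Therefore $x_1\to r_0(1-\mu)/\mu>0$ and $|f(x_1)|\to(1-\mu)r_0$. We fix $h$ small enough for (P3).

**Step 2: A scalar orbit.** Call $k$ *free* if $k\ge3$ and $k\notin J$. If $k\in J$, then $k-2$ and $k-1$ are free, and these pairs are disjoint for different $k$. We can thus assign one of the two half-lines to each free index so that both are used infinitely often and the two members of each pair receive the same one.

Write $f_k=f(x_k)$. For $k\in J\cup\{2\}$, put $x_k=s_{k-1}$. For free $k$, choose $x_k$ on its half-line with $\big||f_k|-r_k\big|<\varepsilon_k/2$, subject to two conditions:

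- $x_k\notin\{x_0,\dots,x_{k-1},s_{k-2}\}$;
- $P_k$ lies on none of the lines joining $P_{k-1}$ to $P_{k-2}$ or to a point $(x_j,0)$ with $j\le k-2$.

By (P1), these conditions remove only finitely many points from a nonempty open interval.

For $k\in J\cup\{2\}$, (P2) gives $0<|f_k|<|f_{k-1}|$. In particular, $P_k$ is not on the line through $P_{k-2}$ and $P_{k-1}$, which contains $(x_k,0)$. The point $x_k$ differs from $x_{k-2}$ and $x_{k-1}$. It differs from all earlier points by the second condition at index $k-1$. For $k\in J$ we also have $x_k\ne s_{k-2}$, since $s_{k-1}=s_{k-2}$ would make $P_{k-3},P_{k-2},P_{k-1}$ collinear.

Since $f$ is injective outside $[-h,h]$, Assumption 2.1 holds. Moreover, $0\ne f_k\to0$. Hence $|x_k|\to h$, and each $x_k$ is at a positive distance from the set of all the others.

**Step 3: A background mapping.** Write $u=(x,y)$ and $v=(v_1,v')$ in $\mathbb R\times\mathbb R^{m-1}$. Fix pairwise disjoint closed balls $\mathcal B_k\subset\{|x|>h\}$ centered at $x_ke_1$. For small $\eta\in(0,1/2]$ and every $v$ with $\|v-e_1\|\le\eta$, we define a smooth nonexpansive mapping $H$ with
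$$H(x_ke_1)=x_ke_1+f_kv\qquad(k\ge0).\tag{2.5}$$
We also specify margins $\zeta_k>0$ that do not depend on $v$.

*Case (i).* Let $\Phi'=f$, and let $\chi\in C_c^\infty(\mathbb R^m)$ equal one on an open ball containing all the points $x_ke_1$. Put
$$H(u)=g(x)e_1+\nabla\Big(\chi(u)\big[(v_1-1)\Phi(x)+f(x)\langle v',y\rangle\big]\Big).$$
This is a gradient field satisfying (2.5). Its second term is linear in $v-e_1$ and compactly supported, so $\|H'\|\le3c/4$ everywhere if $\eta$ is small. Set $\zeta_k=c/4$.

*Case (ii).* Put $H(u)=(x,y/2)+f(x)v$, which satisfies (2.5). Choose $\eta$ so that $v_1-\mu\|v\|^2\ge(1-\mu)/2$ whenever $\|v-e_1\|\le\eta$. Since $-\mu\le f'\le0$,
$$\|2H'(u)-I\|^2=\|e_1+2f'(x)v\|^2\le1-4|f'(x)|\big(v_1-\mu\|v\|^2\big)\le1-2(1-\mu)|f'(x)|.$$
Thus $H$ is firmly nonexpansive. As $f$ and $f'$ do not vanish on $\mathcal B_k$, we can choose $\zeta_k>0$, independently of $v$, such that
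$$\|2H'(u)-I\|+2\zeta_k\le1\quad\text{and}\quad\zeta_k<|f(x)|/2\qquad(u\in\mathcal B_k).$$

**Step 4: Interpolation.** Fix $\chi_k\in C_c^\infty(\operatorname{int}\mathcal B_k)$ equal to one near $x_ke_1$. Choose $\eta_k\le2^{-k}$ so small that the following hold.

- $\chi_k=1$ on the ball of radius $2\eta_k$ about $x_ke_1$.
- For $\|b\|\le3\eta_k$, the field $\nabla(\chi_k\langle b,\cdot\rangle)$ and its derivatives up to order $k+1$ have norm at most $\min\{2^{-k},\zeta_k\}$ everywhere.
- The inequalities of Definition 2.4 hold whenever $\big|\|F_k\|-|f_k|\big|\le2\eta_k$ for all $k$.

The last requirement can be met because the numbers $|f_k|$ satisfy those inequalities strictly, and each index occurs in at most two of them.

Take $v,u_k,F_k$ from Proposition 2.3, and let $H$ correspond to this $v$. By (2.3) and (2.5), the vector $b_k=u_k+F_k-H(u_k)$ has norm at most $3\eta_k$. Define
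$$G=H+\sum_{k\ge0}\nabla\big(\chi_k\langle b_k,\cdot\rangle\big).$$
The series converges uniformly together with its derivatives of every order, so $G\in C^\infty$. Its terms have disjoint supports, and $G(u_k)=H(u_k)+b_k=u_k+F_k$. Hence pure AA($m$) generates $\{u_k\}$ with unique minimizers.

In case (i), $G$ is a gradient field with $\|G'\|\le c$, which is the required form.

In case (ii), $\|2G'-I\|\le1$ everywhere. For $|x|>h$ the first component of $G(u)-u$ is nonzero, because $v_1\ge1/2$ and $\zeta_k<|f(x)|/2$ on $\mathcal B_k$. For $|x|\le h$ we have $G(u)=(x,y/2)$. So the fixed point set is $[-h,h]e_1$. Both endpoints are cluster points of $\{u_k\}$, by Step 2 and $\eta_k\to0$.

Finally, replace $G$ by $u\mapsto G(\|v\|u)/\|v\|$ and $u_0$ by $u_0/\|v\|$. This preserves (i) and (ii), and it divides all iterates and residuals by $\|v\|\ge1/2$. By (2.3), the new residual norms are within $2\eta_k$ of $|f_k|$, as required. ∎

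### 2.3 Sharp bounds for GlobAA($m$)

We now specify the threshold rules.

**Assumption 2.6.** The thresholds are $\gamma_k=\gamma(k,W_k/W_0)$, where $\gamma:\{0,1,\dots\}\times(0,1]\to(0,1)$ has the following properties.

- (i) $\gamma(k,t)$ is nondecreasing in $k$ and nonincreasing in $t$, and $t\gamma(k,t)$ is nondecreasing in $t$.
- (ii) The sequence defined by $V_0=1$ and $V_{l+1}=\gamma\big((l+1)(m+1)-1,\,V_l\big)V_l$ tends to zero.

**Remark 2.7.** Assumption 2.6 holds for every prescribed nondecreasing sequence in $(0,1)$ with $\sum_k(1-\gamma_k)=\infty$, including constant ones. It also holds for the class-agnostic rule of [2],
$$\gamma(k,t)=1-\max\{1/(k+2),\,t/2\}.$$
These cover all the rules in the experiments of [2].

Define
$$R_0=1,\qquad R_{k+1}=\gamma(k,V_l)V_l\quad\text{with } l=\lfloor k/(m+1)\rfloor.\tag{2.6}$$
For a prescribed sequence of thresholds this reads
$$R_{k+1}=\gamma_k\prod_{i=1}^{\lfloor k/(m+1)\rfloor}\gamma_{i(m+1)-1}.$$
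Say that an index $j$ belongs to block $\lceil j/(m+1)\rceil$. Within block $l$, the numbers $R_j$ are nondecreasing and end with $R_{l(m+1)}=V_l$. Since $\{V_l\}$ decreases,
$$R_j\le V_{\lfloor k/(m+1)\rfloor}\qquad\text{whenever } j\ge\max(0,k-m).\tag{2.7}$$

#### 2.3.1 The exact worst case for contractive mappings

**Theorem 2.8.** *Let $m\ge2$, $c\in(0,1)$ and $\lambda\in(0,1]$, and suppose that Assumption 2.6 holds.*

*(a) For every $\varepsilon\in(0,1)$ there are a $C^\infty$ $c$-contraction on $\mathbb R^m$, of the form in Theorem 2.5(i), and an initial point for which GlobAA($m$) has unique minimizers, accepts every step, and satisfies*
$$(1-\varepsilon)R_k\le\frac{\|F_k\|}{\|F_0\|}\le R_k\qquad\text{for all }k\ge3,\ k\notin J.\tag{2.8}$$

*(b) If $1-\lambda+\lambda c\le\gamma(0,1)$, then for every $k\ge3$,*
$$\sup\frac{\|F_k\|}{\|F_0\|}=R_k,$$
*where the supremum is over all runs of GlobAA($m$) on $c$-contractions in any dimension.*

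*Proof.* (a) Put $\theta_l=1-\varepsilon+2^{-l}\varepsilon$. For $k$ in block $l$, let $r_k$ and $\varepsilon_k$ be the midpoint and the half-length of $[\theta_{l+1}R_k,\theta_lR_k]$. Then $r_k\to0$. Consider the run of pure AA($m$) given by Theorem 2.5(i). For $k$ in block $l$ it satisfies
$$\|F_k\|\le\theta_lR_k\ \text{ always},\qquad\|F_k\|\ge\theta_{l+1}R_k\ \text{ if }k\notin J\cup\{1,2\}.\tag{2.9}$$
For $k\in J\cup\{2\}$, the upper bound holds because $k-1$ lies in the same block and $R_{k-1}\le R_k$. Since $\theta_1\le\|F_0\|\le1$, we obtain (2.8), and also $\|F_j\|/\|F_0\|\le R_j$ for every $j$.

It remains to check that this run passes each acceptance test. Fix $k$ and let $l=\lfloor k/(m+1)\rfloor$. By (2.7), $W_k/W_0\le V_l$, so $\gamma_k\ge\gamma(k,V_l)$. The index $l(m+1)$ lies in $I_k$ and not in $J\cup\{1,2\}$, so $W_k\ge\theta_{l+1}V_l$. As $k+1$ belongs to block $l+1$,
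$$\|F_{k+1}\|\le\theta_{l+1}R_{k+1}=\gamma(k,V_l)\,\theta_{l+1}V_l\le\gamma_kW_k.$$
By induction, GlobAA($m$) accepts every step and produces this run.

(b) A KM step satisfies
$$\|F_{k+1}\|\le\|G_{k+1}-G_k\|+(1-\lambda)\|F_k\|\le(1-\lambda+\lambda c)\|F_k\|.$$
Since $\gamma_k\ge\gamma(0,1)$, both branches of Algorithm 1 give $\|F_{k+1}\|\le\gamma_kW_k$.

Suppose that $\|F_j\|/\|F_0\|\le R_j$ for $j\le k$, and let $l=\lfloor k/(m+1)\rfloor$. Then $t:=W_k/W_0\le V_l$ by (2.7), and
$$\|F_{k+1}\|/\|F_0\|\le t\gamma(k,t)\le V_l\gamma(k,V_l)=R_{k+1}.$$
This proves the upper bound. The lower bound follows from (a) as $\varepsilon\to0$, where for $m=2$ we choose $J$ not to contain the given $k$. ∎

**Remark 2.9.** The upper bound in (b) is the argument of [2, proof of Theorem 2.7, Step 1], which uses nothing about an Anderson step except that it was accepted. Part (a) shows that this estimate cannot be improved by using least-squares optimality, smoothness, gradient structure or a small value of $c$.

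For a prescribed sequence $\gamma_k\uparrow1$, the hypothesis in (b) affects only a constant. Choose $L$ with $\gamma_{L(m+1)}\ge1-\lambda+\lambda c$. Starting the same induction from $W_k\le W_0$ gives $\|F_k\|/\|F_0\|\le R_k/V_L$ for $k>L(m+1)$.

#### 2.3.2 Nonconvergence of the iterates for nonexpansive mappings

**Theorem 2.10.** *Let $m\ge2$, $\lambda\in(0,1)$ and $\varepsilon\in(0,1)$, and suppose that Assumption 2.6 holds. There are a $C^\infty$ firmly nonexpansive mapping on $\mathbb R^m$, with a nonempty compact fixed point set, and an initial point for which GlobAA($m$) has unique minimizers, accepts every step and satisfies (2.8), but $\{u_k\}$ does not converge.*

*Proof.* The proof of Theorem 2.8(a) uses only the residual norms of the run. Repeat it with Theorem 2.5(ii) in place of Theorem 2.5(i). The resulting sequence has two distinct cluster points. ∎

In particular, no constant threshold, however small, restores convergence of the iterates. On the same mapping the Picard and KM iterations converge from every initial point.

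### 2.4 The role of the memory size

We first show that Theorem 2.8(a) does not extend to $m=1$. The key inequality in the proof is taken from [9, proof of Lemma 1].

**Proposition 2.11.** *For GlobAA(1) on a $c$-contraction, $\|\alpha^k\|_1\le1+2(1+c)/(1-c)^2$ for all $k$. Hence, for $m=1$, the results of [2] quoted in section 1 hold without assuming (B).*

*Proof.* Only the case $I_k=\{k-1,k\}$ needs attention. Then step $k-1$ was accepted. Put $s=u_k-u_{k-1}$ and $Y=\alpha^{k-1}[F]$, so that $\|Y\|\le\|F_{k-1}\|$. Either $s=F_{k-1}$, or, with $b=\alpha^{k-1}_{k-2}$,
$$s-F_{k-1}=b(G_{k-2}-G_{k-1}),\qquad s-Y=b(u_{k-2}-u_{k-1}).$$
In both cases $\|s-F_{k-1}\|\le c\|s-Y\|\le c\|s\|+c\|F_{k-1}\|$. It follows that
$$\|F_k-F_{k-1}\|\ge(1-c)\|s\|\ge\frac{(1-c)^2}{1+c}\|F_{k-1}\|.$$
The claim follows from $\alpha^k_k=\langle F_{k-1},F_{k-1}-F_k\rangle/\|F_k-F_{k-1}\|^2$ and $\alpha^k_{k-1}=1-\alpha^k_k$. ∎

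The remaining results use an identity. Suppose that the $c$-contraction $G$ is differentiable at its fixed point $u^*$, and write
$$G(u)=u^*+M(u-u^*)+E(u),\qquad M=G'(u^*),\quad \|M\|\le c.$$
Put $E_j=E(u_j)$. For weights with $\alpha[1]=1$ and $\hat u=\alpha[G]$, direct substitution gives
$$F(\hat u)=M\alpha[F]-\alpha[E]+E(\hat u).\tag{2.10}$$
We also use $\|u-u^*\|\le\|F(u)\|/(1-c)$.

The next result shows that, for $m=2$, the set $J$ in Theorem 2.5(i) cannot be replaced by a finite set, in any dimension.

**Proposition 2.12.** *Let $G$ be a $c$-contraction on $\mathbb R^n$ with $E(u)=O(\|u-u^*\|^2)$, and let $c<c_1\le c_2<1$. No nonterminating run of pure AA(2) with unique minimizers satisfies $c_1\le\|F_{k+1}\|/\|F_k\|\le c_2$ for all large $k$.*

*Proof.* Suppose that such a run exists. Below, $k$ is large and $C$ denotes positive constants independent of $k$. Put
$$t_k=\|F_k\|,\qquad a=F_{k-2}-F_{k-1},\qquad b=F_k-F_{k-1}.$$
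The numbers $t_{k-2},\dots,t_{k+1}$, $\|a\|$ and $\|b\|$ are all comparable. By (2.10),
$$c_1t_k\le t_{k+1}\le ct_k+C\|\alpha^k\|_1t_k^2,$$
so $\|\alpha^k\|_1\ge1/(Ct_k)$. The mixed residual
$$Y=\alpha^k[F]=F_{k-1}+\alpha^k_{k-2}\,a+\alpha^k_k\,b\tag{2.11}$$
has norm at most $t_k$, which implies $\|\alpha^k\|_1\le C(1+|\alpha^k_{k-2}|)$. Since $t_k\to0$, we conclude that
$$|\alpha^k_{k-2}|\,\|a\|\ge1/C.\tag{2.12}$$

Let $\Pi_a$ and $\Pi_b$ be the orthogonal projectors onto $a^\perp$ and $b^\perp$, and let $\vartheta$ be the angle between $a$ and $b$. Let $\rho_k$ be the distance from the origin to the line through $F_{k-1}$ and $F_k$. Then
$$\rho_k=\|\Pi_bF_{k-1}\|,\qquad\rho_{k-1}=\|\Pi_aF_{k-1}\|,\qquad\|Y\|\le\rho_k.$$
Applying $\Pi_b$ to (2.11) gives $|\alpha^k_{k-2}|\|a\|\sin\vartheta\le2\rho_k$. By (2.12), $\|\Pi_a-\Pi_b\|=\sin\vartheta\le C\rho_k$. Therefore
$$\rho_{k-1}\le(1+Ct_k)\rho_k.$$
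Since $\sum_kt_k<\infty$ and $\rho_k\le t_k\to0$, iterating this inequality forces $\rho_k=0$ for all large $k$. Then (1.1) has a minimizer supported on $\{k-1,k\}$. By uniqueness $\alpha^k_{k-2}=0$, contradicting (2.12). ∎

### 2.5 A strategy with linear convergence for all contractions

In [2], the thresholds tend to one so that they eventually exceed the unknown factor $c$. By Theorem 2.8, this is also what permits sublinear convergence. It can be avoided by raising the threshold only in response to ratios observed at fallback steps. Take $\lambda=1$ and
$$\gamma_k=\frac{1+\hat c_k}{2},\qquad \hat c_k=\max\Big(\{0\}\cup\Big\{\frac{\|F_{j+1}\|}{\|F_j\|}:\ j<k,\ \text{step $j$ was rejected}\Big\}\Big).\tag{2.13}$$
This rule needs neither $c$ nor additional evaluations of $G$.

**Proposition 2.13.** *Let $m\ge1$ and $\lambda=1$, and use the rule (2.13). For every $c$-contraction,*
$$W_k\le\Big(\frac{1+c}{2}\Big)^{\lfloor k/(m+1)\rfloor}W_0.$$
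*If, in addition, $G$ is differentiable at $u^*$ and (B) holds, then only finitely many steps are rejected, and $\limsup\|F_k\|^{1/k}\le c$.*

*Proof.* Fallback steps are Picard steps, so $\hat c_k\le c$. Both branches of Algorithm 1 therefore give $\|F_{k+1}\|\le\frac{1+c}2W_k$. The first claim follows by the induction in Theorem 2.8(b).

Now make the additional assumptions, and put $Y_k=\alpha^k[F]$. By (2.10),
$$F(\hat u_{k+1})=MY_k+o(W_k),\qquad F(G_k)=MF_k+o(W_k).$$
Least-squares orthogonality gives $\|2Y_k-F_k\|=\|F_k\|$, an identity also used in [9, Lemma 1]. Hence
$$2\|F(\hat u_{k+1})\|\le\|F(G_k)\|+c\|F_k\|+o(W_k).$$
If step $k$ is rejected, the left-hand side exceeds $(1+\hat c_k)W_k$, while $\|F(G_k)\|\le\hat c_{k+1}W_k$. Thus $\hat c_{k+1}-\hat c_k\ge1-c-o(1)$ at rejected steps. Since $\{\hat c_k\}$ is nondecreasing and bounded, there are only finitely many of them.

Afterwards $\|F_{k+1}\|\le c\|F_k\|+o(W_k)$, and we conclude as in [2, Theorem 2.10]. For $0<\epsilon<1-c$, the last term is eventually at most $\epsilon(c+\epsilon)^mW_k$, and induction gives $\|F_k\|=O((c+\epsilon)^k)$. ∎

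The dependence on $m$ in the first bound cannot be removed. Until a rejection occurs, (2.13) gives $\gamma_k=1/2$. For $m\ge2$ and every $c$, Theorem 2.8(a) therefore provides a run of this rule with $r$-factor $2^{-1/(m+1)}$.

## 3 Examples

We evaluate (2.6) for four rules from [2]. For every $m\ge2$, each rate below is attained in the sense of (2.8), both on a smooth contraction with any given factor $c$ and on a smooth firmly nonexpansive mapping.

| Threshold $\gamma_k$ | Behavior of $R_k$ as $k\to\infty$ |
|---|---|
| $\frac{k+1}{k+2}$ | $R_k\sim\Gamma\big(1+\frac1{m+1}\big)\big(\frac{m+1}{k}\big)^{1/(m+1)}$ |
| $1-(k+\nu+1)^{-p}$, $\ 0<p<1$, $\ \nu\ge1$ | $\log R_k\sim-\frac{k^{1-p}}{(1-p)(m+1)}$ |
| constant $\xi\in(0,1)$ | $R_k=\xi^{\lceil k/(m+1)\rceil}$ |
| $1-\max\big\{\frac1{k+2},\frac{W_k}{2W_0}\big\}$ | $R_k\sim\frac{2(m+1)}{k}$ |

### 3.1 Prescribed thresholds

For the first rule, put $\omega=1/(m+1)$. Then
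$$V_l=\prod_{i=1}^l\frac{i}{i+\omega}=\frac{\Gamma(1+\omega)\,\Gamma(l+1)}{\Gamma(l+1+\omega)}\sim\Gamma(1+\omega)\,l^{-\omega}.$$
For the second, $\log V_l\sim-\sum_{i\le l}(i(m+1))^{-p}$. The third entry is immediate from (2.6).

More generally, $\gamma_k\uparrow1$ implies $R_k^{1/k}\to1$. For $m\ge2$, hypothesis (B) therefore cannot be removed from [2, Theorem 2.10] for any prescribed sequence allowed there, even if the factor $c$ in its conclusion is replaced by any number below one.

The worst case deteriorates as the memory grows. For $m\ge3$ and $\gamma_k=(k+1)/(k+2)$, a single smooth contraction forces $\Omega(\mathrm{tol}^{-(m+1)})$ iterations to reach relative residual $\mathrm{tol}$ as $\mathrm{tol}\to0$. Picard iteration needs $O(\log(1/\mathrm{tol}))$ iterations on the same mapping. With $m=30$, a memory size used with this rule in [2], $R_k\approx0.45$ at $k=10^{12}$.

### 3.2 The class-agnostic rule

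We claim that $V_l\ge1/(l+1)$, which holds for $l=0$. If it holds for $l$, then $V_l/2\ge1/((l+1)(m+1)+1)$, so the second term attains the maximum in the rule. Hence
$$V_{l+1}=V_l-\tfrac12V_l^2\ge\frac1{l+1}-\frac1{2(l+1)^2}\ge\frac1{l+2}.$$
Thus this recursion holds for all $l$. It gives $V_l\to0$ and $1/V_{l+1}-1/V_l\to1/2$. Therefore $V_l\sim2/l$ and $R_k\sim2(m+1)/k$.

## 4 Conclusion

For memory $m\ge2$ and threshold rules satisfying Assumption 2.6, GlobAA($m$) can converge as slowly as its acceptance test allows. This happens even for gradient steps on smooth, strongly convex functions with condition number arbitrarily close to one. On smooth firmly nonexpansive mappings its iterates need not converge. The bounded-coefficient hypothesis in the linear convergence theorem of [2] is thus automatic for $m=1$ and cannot be dropped for $m\ge2$. A threshold learned from Picard fallback steps restores a linear rate on every contraction.

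The examples use specially chosen initial points and mappings built from cutoff functions. They do not describe typical runs or the regularized variant tested in [2]. We do not know whether the same lower bounds hold for real-analytic mappings, or on sets of initial points of positive measure.
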